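# A Short Proof of Risk Consistency for Boosted Spline Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorem of Audrino and Bühlmann (2009) for greedy coordinatewise fitting of an ARCH($p$) model with a fixed B-spline basis. The argument rests on one inequality for the true risk after a single step of the sample algorithm. Its only probabilistic input is the ergodic theorem. For stationary ergodic data with finite variance, the out-of-sample risk converges to its minimum over a compact parameter space whenever the number of iterations tends to infinity, provided that this space contains either the iterates or an unconstrained minimizer of the risk. Two examples show that this proviso and the growth of the number of iterations, both left implicit in the original statement, cannot be omitted.

**Keywords:** Boosting; B-splines; Consistency; Ergodic theorem; Gauss-Southwell algorithm; Volatility

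## 1 Introduction

Over the past three decades, boosting has become a standard way of fitting models with many parameters. Such an estimator is defined by an algorithm, so a consistency proof has to deal with optimization error and sampling error together. Audrino and Bühlmann (2009) introduced boosted B-spline expansions for financial volatility. Their Theorem 1 states that a suitably stopped greedy fit of a spline ARCH($p$) model attains the minimal risk asymptotically, even if the model is misspecified.

We give an elementary proof of this theorem. To our knowledge, the original proof is the only earlier one. It runs the algorithm on the population risk, obtains convergence from the Gauss-Southwell theory of Bickel et al. (2006), and passes to the sample algorithm with uniform limit theorems of Andrews and Pollard (1994) and de Jong (1998). We use none of these results. We evaluate the true risk along the sample path, so there is no population algorithm and there are no two paths to compare.

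The theory of boosting offers other routes. Zhang and Yu (2005) derive a recursion for the excess empirical risk from bounds on second derivatives and step sizes, and they combine it with Rademacher bounds for independent data. Biau and Cadre (2017) treat gradient boosting under Lipschitz and strong convexity conditions, and Lozano et al. (2014) consider regularized boosting with weakly dependent observations. These papers cover infinite dictionaries. However, the dictionary in the present problem is finite, and compactness can then replace all estimates of curvature, step size and complexity.

Our tools are classical. Proving convergence of a descent method from continuity and compactness goes back to Zangwill (1969), and Polak (1993) develops such arguments for approximated objectives. Wu and Lange (2008) use cluster points to analyze greedy coordinate descent, and Chapelle et al. (2026) do so for the empirical risk of a boosting method. Following the true objective along a perturbed algorithm is also familiar; see, for example, Oztoprak et al. (2021). Our uniform law of large numbers is the standard finite-net argument (Jennrich, 1969; Andrews, 1992). The contribution here is to reduce the theorem to a single inequality of this kind.

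The proof needs only stationarity, ergodicity and a second moment, in place of geometric mixing and a moment of order $2+\delta$. It also applies to every diverging sequence of stopping iterations. Theorem 1 treats iterates that lie in the compact parameter space, which is the setting of the original proof. Theorem 2 places no restriction on the path and assumes instead that the parameter space contains an unconstrained minimizer of the risk.

## 2 The model

We observe $X_1,\ldots,X_T$ from a real-valued process $(X_t)_{t\in\mathbb Z}$. The working model, which need not have generated the data, describes the log squared volatility by

$$
g_p(\beta;X_{t-1},\ldots,X_{t-p})=\sum_{j_1,\ldots,j_p=1}^{k}\beta_{j_1,\ldots,j_p}B_{j_1}(X_{t-1})\cdots B_{j_p}(X_{t-p})=\beta^\top b_t. \tag{2.1}
$$

Here $B_1,\ldots,B_k$ are B-splines, and $b_t\in\mathbb R^d$, $d=k^p$, collects the products. We use only that B-splines are bounded and non-negative (de Boor, 2001).

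The loss is the Gaussian negative log-likelihood

$$
\lambda(y,g)=\tfrac12\big(\log(2\pi)+g+y^2e^{-g}\big), \tag{2.2}
$$

and the empirical and true risks are[^1]

$$
R_T(\beta)=\frac1{T-p}\sum_{t=p+1}^T\lambda(X_t,\beta^\top b_t),\qquad R(\beta)=\mathbb E[\lambda(X_0,\beta^\top b_0)]. \tag{2.3}
$$

If $(V_t)_{t\in\mathbb Z}$ is an independent copy of the stationary process $(X_t)_{t\in\mathbb Z}$, then the out-of-sample loss of an estimate $\hat\beta$ is

$$
\mathbb E_V[\lambda(V_t,g_p(\hat\beta;V_{t-1},\ldots,V_{t-p}))]=R(\hat\beta).
$$

For a parameter space $\mathcal C\subset\mathbb R^d$, the target is $\omega_0=\inf_{\beta\in\mathcal C}R(\beta)$.

[^1]: Dividing by $T$ instead of $T-p$ does not change the algorithm.

## 3 The estimation algorithm and its properties

We call two vectors *neighbors* if they differ in at most one coordinate. A *step* $\beta\to\beta^+$ moves to a neighbor $\beta^+$ of $\beta$ such that

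$$
R_T(\beta^+)\le R_T(\gamma)\quad\text{for all neighbors }\gamma\text{ of }\beta. \tag{3.1}
$$

The algorithm starts at some $\hat\beta_{0,T}\in\mathcal C$, which may depend on the data, and takes steps $\hat\beta_{m-1,T}\to\hat\beta_{m,T}$. Ties are broken by any measurable rule. This is the prototype algorithm (3.8) of Audrino and Bühlmann (2009).

### 3.1 Connections to perturbed descent

If $R_T$ is within $\Delta$ of $R$, then the neighbor that is best for $R_T$ is within $2\Delta$ of being best for $R$. On a compact set, every point whose risk is at least $\omega_0+\epsilon$ has a neighbor that is better by a fixed amount. Once $\Delta$ is small compared with this amount, each sample step lowers the true risk until it is below $\omega_0+\epsilon$, and no later step can lift it above that level. Formula (A.3) below expresses both facts.

### 3.2 Asymptotics

Our assumptions are as follows.

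**(A1)** The process $(X_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic.

**(A2)** $\mathbb E[X_0^2]<\infty$.

**(A3)** The order $p$ and the B-spline basis are fixed, and $\mathcal C$ is a non-empty compact subset of $\mathbb R^d$.

They follow from the assumptions with the same labels in Audrino and Bühlmann (2009), since a strictly stationary $\alpha$-mixing process is ergodic (Bradley, 2005).

**Theorem 1.** *Assume (A1)-(A3). For every $\epsilon>0$ there is a non-random integer $M(\epsilon)$ such that, almost surely for all sufficiently large $T$,*

$$
\omega_0\le R(\hat\beta_{M,T})\le\omega_0+\epsilon \tag{3.2}
$$

*for every $M\ge M(\epsilon)$ with $\hat\beta_{0,T},\ldots,\hat\beta_{M,T}\in\mathcal C$. In particular, if $M_T\to\infty$ and the iterates up to $M_T$ lie in $\mathcal C$ with probability tending to one, then*

$$
\mathbb E_V[\lambda(V_t,g_p(\hat\beta_{M_T,T};V_{t-1},\ldots,V_{t-p}))]=\omega_0+o_P(1)\quad(T\to\infty). \tag{3.3}
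$$

The proof is in Appendix A. Formula (3.3) is the conclusion of the original theorem. Its statement leaves two points implicit, and we treat both as its proof does. First, the estimates belong to the parameter space: the original proof controls the sampling error only on $\mathcal C$. Second, the stopping iteration depends on the accuracy: the original proof chooses $M=M(\epsilon)$, so that an $o_P(1)$ error requires $M$ to grow with $T$. Section 4 shows that the statement is false if either point is simply dropped.

If $\mathcal C$ is a box, that is, a product of compact intervals, one can keep the iterates in $\mathcal C$ by admitting only neighbors in $\mathcal C$ in (3.1). Theorem 1 and its proof apply to this variant as well. For the unrestricted algorithm, the condition on the path can be replaced by a condition on $\mathcal C$ alone.

**Theorem 2.** *Assume (A1)-(A3), and suppose that $\mathcal C$ contains a minimizer of $R$ over $\mathbb R^d$. For every $\epsilon>0$ there is a non-random integer $M(\epsilon)$ such that, almost surely for all sufficiently large $T$, all iterates exist and (3.2) holds for every $M\ge M(\epsilon)$. In particular, $R(\hat\beta_{M_T,T})\to\omega_0$ almost surely whenever $M_T\to\infty$.*

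Appendix B derives this from the same inequality. Neither theorem requires strict convexity of $R$ or a unique minimizer. Since (3.2) holds simultaneously in $M$, the diverging sequence $M_T$ may depend on the data.

## 4 Two examples

Both examples use bounded independent observations, so they satisfy the original mixing and moment assumptions.

### 4.1 The parameter space

Let $X_t=\pm1$ with equal probabilities, let $p=k=1$, and let $B_1$ be the indicator of $[-2,2)$. Then

$$
R_T(\beta)=R(\beta)=\tfrac12\big(\log(2\pi)+\beta+e^{-\beta}\big).
$$

Take $\mathcal C=[1,2]$ and $\hat\beta_{0,T}=2$. Every later iterate equals $0$, and $R(0)<\omega_0=R(1)<R(2)$. Thus (3.3) fails for every choice of stopping iterations. Some link between $\mathcal C$ and the algorithm is therefore necessary.

### 4.2 The stopping iteration

Let $X_t$ be uniform on $[-1,1]$, let $p=1$, and use the linear B-splines $B_1(u)=(1-u)/2$ and $B_2(u)=(1+u)/2$ on this interval. The risk is strictly convex, its minimizer is $\beta^*=(-\log3,-\log3)$, and $\partial_1\partial_2R>0$ everywhere. Start at $0$, and let $\mathcal C$ be a box containing the compact set $\{R\le R(0)\}$ in its interior.

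If $\beta_2\ne\beta_2^*$, then $\partial_1R(\beta_1^*,\beta_2)\neq0$, so minimizing $R$ over the first coordinate does not return $\beta_1^*$. The same holds with the coordinates exchanged. Hence, for each of the $2^M$ possible sequences of coordinates, $M$ exact line searches for $R$ end at a point other than $\beta^*$.

Each of these convex line problems has a unique solution, and $R_T\to R$ locally uniformly by (A.1) below. So, for each sequence of coordinates, the sample line searches converge almost surely to those for $R$. For every fixed $M$, the first $M$ iterates therefore eventually lie in $\mathcal C$, and yet $\liminf_{T}R(\hat\beta_{M,T})>\omega_0$ almost surely.

## 5 Conclusions

For a fixed spline basis, the consistency theorem of Audrino and Bühlmann (2009) follows from the ergodic theorem and a one-step bound on the true risk. It holds for stationary ergodic data with finite variance and for any diverging number of iterations, provided that the parameter space contains the iterates or an unconstrained minimizer. The compactness argument gives no rate of convergence. Like the original theorem, it does not cover a growing basis or the recursive GARCH(1,1) specification.

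## A Proof of Theorem 1

We use the ergodic theorem (Birkhoff, 1931) in the following form: under (A1), the sample means of $f(X_t,\ldots,X_{t-p})$ converge almost surely to their expectation whenever this variable is integrable.

Fix $\epsilon>0$ and a box $Q\supseteq\mathcal C$. For the restricted variant of the algorithm, take $Q=\mathcal C$.

*Step 1 (uniform convergence).* The function $\beta\mapsto\lambda(X_t,\beta^\top b_t)$ is convex, with gradient $\frac12(1-X_t^2e^{-\beta^\top b_t})b_t$. On bounded sets, the function and its gradient are bounded by a constant times $1+X_t^2$. Hence $R$ is finite, convex and, by dominated convergence, differentiable.

By the ergodic theorem, almost surely $R_T\to R$ on a countable dense subset of $Q$, and the sample means of $1+X_t^2$ stay bounded. The second fact gives the functions $R_T$ a common Lipschitz constant on $Q$. Passing to a finite net in the dense subset yields

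$$
\Delta_T:=\max_{\beta\in Q}|R_T(\beta)-R(\beta)|\to0\quad\text{almost surely}. \tag{A.1}
$$

*Step 2 (one step of the algorithm).* For $\beta\in Q$, put

$$
h(\beta)=\min\{R(\gamma):\gamma\in Q\text{ is a neighbor of }\beta\}.
$$

Then $h\le R$, and $h$ is continuous because $R$ is uniformly continuous on the box $Q$.

If $h(\beta)=R(\beta)$, then $\partial_jR(\beta)(\gamma_j-\beta_j)\ge0$ for all $j$ and all $\gamma\in Q$. Summing over $j$ and using convexity shows that $\beta$ minimizes $R$ on $Q$, so $R(\beta)\le\omega_0$. Therefore $h(\beta)<\max\{R(\beta),\omega_0+\epsilon\}$ at every point of $Q$. By compactness there is a non-random $\eta>0$ with

$$
h(\beta)+2\eta\le\max\{R(\beta),\omega_0+\epsilon\}\quad(\beta\in Q). \tag{A.2}
$$

By (A.1), almost surely $2\Delta_T\le\eta$ for all large $T$. For such $T$, consider any step $\beta\to\beta^+$ with both ends in $Q$. Applying (3.1) to the neighbor that attains $h(\beta)$ gives

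$$
R(\beta^+)\le h(\beta)+2\Delta_T\le\max\{R(\beta),\omega_0+\epsilon\}-\eta. \tag{A.3}
$$

*Step 3 (iteration).* As long as the iterates lie in $\mathcal C$, induction on (A.3) gives

$$
\omega_0\le R(\hat\beta_{m,T})\le\max\Big\{\max_{\mathcal C}R-m\eta,\ \omega_0+\epsilon\Big\}.
$$

This proves (3.2) with $M(\epsilon)=\lceil(\max_{\mathcal C}R-\omega_0)/\eta\rceil$. Since $\mathbb P(2\Delta_T\le\eta)\to1$ and $\epsilon$ is arbitrary, (3.3) follows. $\square$

## B Proof of Theorem 2

It suffices to show that the steps exist and satisfy (A.3) without assuming that they stay in a given box. We may take $\epsilon\le1$.

*Step 1 (growth of the risk).* Let $\beta^*\in\mathcal C$ be a global minimizer. Write $b=b_0$ and $Y=X_0^2\exp(-b^\top\beta^*)$, and define the seminorm $\|v\|=\mathbb E[Y|v^\top b|]$. The equation $\nabla R(\beta^*)=0$ says that $\mathbb E[b]=\mathbb E[Yb]$. Together with $e^{-z}+z\ge|z|$, this gives

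$$
2\{R(\beta^*+v)-\omega_0\}=\mathbb E\big[Y(e^{-v^\top b}-1+v^\top b)\big]\ge\|v\|-\mathbb E[Y]. \tag{B.1}
$$

Let $N=\{u:\|u\|=0\}$. By stationarity, applied to a basis of $N$, almost surely $X_t^2\,u^\top b_t=0$ for all $t$ and all $u\in N$. For such $u$, the difference $R_T(\beta+u)-R_T(\beta)$ does not depend on $\beta$, and $R(\beta+u)=R(\beta)$ by the identity in (B.1). Thus translation by $u$ maps steps to steps and preserves $R$.

If the $j$th entry of $b$ vanishes almost surely, then coordinate $j$ affects neither risk, and a move in it can be replaced by the zero move. We call the other coordinates *active*. Their unit vectors satisfy $\|e_j\|=\mathbb E[Ye_j^\top b]=\mathbb E[e_j^\top b]>0$.

*Step 2 (localization).* Put $c=1+\max_{\mathcal C}R$ and $K=\{\beta\in N^\perp:R(\beta)\le c\}$. Since $\|\cdot\|$ is a norm on $N^\perp$, (B.1) shows that $K$ is compact. It also gives a $\rho>0$ such that $R(\beta\pm\rho e_j)\ge c+1$ for all $\beta\in K$ and all active $j$.

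Apply Steps 1 and 2 of Appendix A to a box $Q$ containing $\mathcal C$ and $K+[-\rho,\rho]^d$. Take $T$ so large that $2\Delta_T\le\eta$ and $2\Delta_T<1$. Then $R_T(\beta\pm\rho e_j)>R_T(\beta)$ for all $\beta\in K$ and all active $j$. By convexity, each of these line searches attains its minimum, and does so only at step lengths below $\rho$.

Hence steps from $K$ exist and, after the replacement above, end in $Q$. They therefore satisfy (A.3). By translation, steps exist and satisfy (A.3) from every point of $K+N=\{R\le c\}$.

On this set the right-hand side of (A.3) is at most $c$, so the iterates never leave it. The induction in Step 3 of Appendix A now applies, with the lower bound supplied by $R\ge\omega_0$ on $\mathbb R^d$. $\square$

## References

Andrews, D.W.K. (1992). Generic uniform convergence, *Econometric Theory* **8**, 241-257.

Andrews, D.W.K. and Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes, *International Statistical Review* **62**, 119-132.

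Audrino, F. and Bühlmann, P. (2009). Splines for financial volatility, *Journal of the Royal Statistical Society, Series B* **71**, 655-670. Numbering refers to the revised manuscript of October 2008.

Biau, G. and Cadre, B. (2017). Optimization by gradient boosting, arXiv:1707.05023.

Bickel, P.J., Ritov, Y. and Zakai, A. (2006). Some theory for generalized boosting algorithms, *Journal of Machine Learning Research* **7**, 705-732.

Birkhoff, G.D. (1931). Proof of the ergodic theorem, *Proceedings of the National Academy of Sciences* **17**, 656-660.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probability Surveys* **2**, 107-144.

Chapelle, R., Vayatis, N., Falissard, B. and Sedki, M. (2026). Parallel gradient boosting for flexible estimation of conditional distributions, arXiv:2607.13550.

de Boor, C. (2001). *A Practical Guide to Splines*, Revised Edition, Springer, New York.

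de Jong, R.M. (1998). Uniform laws of large numbers and stochastic Lipschitz-continuity, *Journal of Econometrics* **86**, 243-268.

Jennrich, R.I. (1969). Asymptotic properties of non-linear least squares estimators, *Annals of Mathematical Statistics* **40**, 633-643.

Lozano, A.C., Kulkarni, S.R. and Schapire, R.E. (2014). Convergence and consistency of regularized boosting with weakly dependent observations, *IEEE Transactions on Information Theory* **60**, 651-660.

Oztoprak, F., Byrd, R. and Nocedal, J. (2021). Constrained optimization in the presence of noise, arXiv:2110.04355.

Polak, E. (1993). On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems, *Mathematical Programming* **62**, 385-414.

Wu, T.T. and Lange, K. (2008). Coordinate descent algorithms for lasso penalized regression, *Annals of Applied Statistics* **2**, 224-244.

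Zangwill, W.I. (1969). *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs.

Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and consistency, *Annals of Statistics* **33**, 1538-1579.
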